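# Optimal Smoothed Least Singular Value Bounds for Matrices with Polynomial Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Many smoothed analysis guarantees in unsupervised learning rest on the least singular value of a matrix whose $k$ columns are values of a degree-$\ell$ polynomial map at $\rho$-perturbed points of $\mathbb R^n$. Bhaskara, Chen, Perreault and Vijayaraghavan proved a lower bound of order $\rho^\ell/(n^\ell\sqrt k)$, provided the coefficient matrix has $k+\delta\binom{n+\ell-1}{\ell}$ singular values that are at least one. They left open how the exponent of the failure probability depends on $\ell$.

For fixed $\ell\ge2$ and $\delta\ge n^{-1+\Omega(1)}$, we determine both the scale and the exponent.

- **Scale.** The least singular value is at least of order $\delta\rho^\ell$, whatever the unperturbed points are. Our bound has the optimal dependence on $n,k,\delta$ and $\rho$.
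- **Failure probability.** The probability of falling a factor $\varepsilon$ below the bound is at most $\varepsilon^{(1-\eta)\kappa n}$, where $\eta>0$ is any constant and $\kappa=\min\{1-(1-\delta)^{1/\ell},\,\delta^{1/\ell}/\ell\}$. The rate $\kappa$ is optimal.

## 1 Introduction

Tensor methods recover the parameters of a model by solving linear systems whose coefficients are polynomials in those parameters. Their noise tolerance and sample complexity are controlled by least singular values. These can vanish in the worst case, so smoothed analysis studies them after a small Gaussian perturbation of the parameters [BCMV14, ADM+18].

The basic ensemble is the following. Let $f:\mathbb R^n\to\mathbb R^m$ be a homogeneous polynomial map of degree $\ell$. Put $D=\binom{n+\ell-1}{\ell}$, and let $U\in\mathbb R^{m\times D}$ be the matrix of monomial coefficients of $f$. Given arbitrary $a_1,\dots,a_k\in\mathbb R^n$, add independent $N(0,\rho^2/n)$ noise to every coordinate to obtain $\tilde a_1,\dots,\tilde a_k$, and set
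$$M_f=[f(\tilde a_1),\dots,f(\tilde a_k)].$$
The main theorem of [BCPV19] (their Theorem 2.1) states that
$$\sigma_k(M_f)\ge\frac{\Omega_\ell(1)}{\sqrt k}\Big(\frac\rho n\Big)^{\ell}\sigma_{k+\delta D}(U)\quad\text{with probability at least }1-ke^{-\Omega_\ell(\delta n)}.\tag{1}$$

Its proof loses in three places. The estimate for a single column costs a factor $n^\ell$, and passing from columns to the matrix costs $\sqrt k$. In addition, decoupling divides the exponent of the failure probability by $2^{\ell-1}$. The authors ask for the correct dependence of this exponent on $\ell$. In this paper we remove all three losses.

## 2 Our Results and Techniques

### 2.1 Lower bounds on the least singular value

For $\delta\in(0,1]$ define
$$\kappa_\ell(\delta)=\inf\big\{\mathbb Ew_1:\ w_1,\dots,w_\ell\ge0\text{ i.i.d.},\ \ \mathbb P[w_1+\dots+w_\ell\ge1]\ge\delta\big\}.$$
Chi, Sun and Wang [CSW26] recently proved a conjecture of [ŁMŠ17]: if $\mathbb Ew_1\le x\le1/\ell$, the probability above is at most $\max\{1-(1-x)^\ell,(\ell x)^\ell\}$. Two-point distributions attain both values, so
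$$\kappa_\ell(\delta)=\min\big\{1-(1-\delta)^{1/\ell},\ \delta^{1/\ell}/\ell\big\}.$$
We need their result only for this closed form. All our proofs use the definition.

**Theorem 2.1.** *Fix $\ell\ge2$ and $\eta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\ell$ and $\eta$, with the following property. Let $n\ge n_0$, $\delta\ge n^{-1+\eta}$ and $k+\delta D\le D$. Then for every $f$, all $a_1,\dots,a_k$ and every $\varepsilon\in(0,1)$,*
$$\mathbb P\left[\sigma_k(M_f)<c\,\varepsilon\,\rho^\ell\,\frac{\delta}{\sqrt{\delta+k/D}}\;\sigma_{k+\delta D}(U)\right]\le\varepsilon^{(1-\eta)\kappa_\ell(\delta)\,n}.$$

For constant $\delta$ this improves (1) by a factor of order $n^\ell\sqrt k$. For example, take $f(x)=x^{\otimes\ell}$, so that $\sigma_D(U)\ge1$. Any $k\le(1-\delta)D$ perturbed tensor powers then have least singular value $\Omega(\delta\rho^\ell)$, outside an event of probability $e^{-\delta n}$. When $k=D/2$, the bound (1) gives only $\rho^\ell n^{-3\ell/2}$. Proposition 5.6 shows that both the scale and the rate in Theorem 2.1 are optimal.

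**Failure probability.** The exponent comes from a vector-valued anti-concentration inequality, which answers the question of [BCPV19].

**Theorem 2.2.** *Fix $\ell\ge2$ and $\eta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\ell$ and $\eta$, with the following property. Let $n\ge n_0$ and $n^{-1+\eta}\le\delta\le1$. Let $F:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree $\ell$ whose matrix $U$ of degree-$\ell$ coefficients has $\sigma_{\delta D}(U)\ge1$. Then for a standard Gaussian vector $g$ and all $\varepsilon\in(0,1)$,*
$$\mathbb P\big[\|F(g)\|\le c\,\varepsilon\sqrt{\delta D}\big]\le\varepsilon^{(1-\eta)\kappa_\ell(\delta)\,n}.$$

The lower-order terms of $F$ are unrestricted. The exponent $\kappa_\ell(\delta)n$ always lies between $\delta n/\ell$ and $1.6\,\delta n/\ell$.

We do not optimize $c$, and we do not remove the factor $\sqrt k$ when $\delta=n^{-1+o(1)}$. In that range Proposition 4.1 and the leave-one-out bound still improve on (1), as long as $\delta n\ge2\ell^2$.

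### 2.2 Techniques and comparisons

**One column.** We first bound a small-ball probability by a determinant, using a symmetrization and Prékopa's theorem. The inequality is a real relative of those for balanced metrics in Kähler geometry. It gives the exponent $\delta n/\ell-\ell$, which is nearly sharp when $\delta$ is close to $0$ or $1$.

For other $\delta$, we find a well-conditioned change of variables after which the polynomials approximately contain a large space of monomials. Multiplying these monomials along hypergraph matchings fills almost all forms of some higher degree, where the first bound is nearly sharp. Reduction to monomial ideals is a familiar way to bound integrability exponents (see [DP14]), and our change of variables is modeled on the passage to a generic initial ideal. The difficulty here is to make its cost independent of $n$.

**Many columns.** Since the $a_j$ are arbitrary, there is no bound on $\|M_f\|$ with which to run a net argument. We use Bézout's theorem and the area formula instead, and compare $\|M_f\alpha\|$ with its Jacobian for all $\alpha$ at once. For a fixed polynomial map, comparisons of this kind appear in Kane's strong anti-concentration inequality [Kan12] and in the change-of-variables method of Carbery, Ricci and Wright (see [KZ26]). We then induct on the support size of $\alpha$. The distinction between sparse and spread vectors, and the projection away from a block of columns, follow Rudelson and Vershynin [RV09].

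**Related work.** The closest later work is [BEG+24]. It uses hierarchical nets and Jacobians, treats more general lifts, and obtains bounds of the form $\mathrm{poly}(\rho,1/n)$. For tensors with independent factors, Hu and Paouris [HP24] obtain the scale $\sqrt{\dim W}$ for the projection onto an arbitrary subspace $W$, with failure probability $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$. The singular value bounds of [Ver20, KNH24] concern centered vectors and do not cover the smoothed model.

## 3 Preliminaries

Gaussian vectors and matrices are standard unless we say otherwise. Projections are orthogonal, and $\Pi^\perp=\mathrm{Id}-\Pi$. Singular values are listed in decreasing order, and $\sigma_s$ means $\sigma_{\lceil s\rceil}$. We write $X^+$ for the pseudoinverse, $\mathrm{vol}(X)=\det(X^TX)^{1/2}$, and
$$\mathrm{tail}_h(X)=\min_{\mathrm{rank}\,Y\le h}\|X-Y\|_F.$$
This equals the minimum of $\|PX\|_F$, and also of $\|XP\|_F$, over projections $P$ with kernel of dimension at most $h$. Contractions do not increase it, and $\mathrm{tail}_{2h}(X+Y)\le\mathrm{tail}_h(X)+\mathrm{tail}_h(Y)$.

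**Polynomials.** There are $D'=\binom{n+\ell-1}{\ell-1}=\ell D/n$ monomials of degree less than $\ell$. At most $n\binom{n+\ell-3}{\ell-2}\le(\ell-1)D'$ monomials of degree $\ell$ are not squarefree. Let $\chi(x)\in\mathbb R^N$, with $N=\binom n\ell$, list the squarefree ones.

**Definition 3.1.** A polynomial map of degree at most $\ell$ is *$s$-nondegenerate* if its matrix $U$ of degree-$\ell$ coefficients has $\sigma_s(U)\ge1$.

**Lemma 3.2.** *Let $F$ be $s$-nondegenerate.*

1. *If $P$ is a projection with kernel of dimension at most $t<s$, then $PF$ is $(s-t)$-nondegenerate.*
2. *If $s>\ell D'$, then $QF=\Gamma\chi$ for some contraction $Q$ and some matrix $\Gamma$ with orthonormal rows, at least $s-\ell D'$ in number.*

*Proof.* The first part is interlacing. For the second, take a subspace of dimension $\lceil s\rceil$ on which $\|U^Tv\|\ge\|v\|$. Requiring that $\langle v,F\rangle$ contain only squarefree monomials of degree $\ell$ imposes at most $\ell D'$ linear conditions. In the remaining subspace choose a basis $(v_i)$ such that the vectors $U^Tv_i$ are orthonormal, and let $Q$ have rows $v_i$. Then $\|Q^Ty\|\le\|U^TQ^Ty\|=\|y\|$. ∎

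**The rate.** Markov's inequality and the two-point distributions on $\{0,1\}$ and $\{0,1/\ell\}$ give
$$\delta/\ell\le\kappa_\ell(\delta)\le\min\{1-(1-\delta)^{1/\ell},\ \delta^{1/\ell}/\ell\}.\tag{2}$$
For $\delta'<\delta$, resetting each $w_i$ to $1$ with probability $(\delta-\delta')/(1-\delta')$ shows that
$$\kappa_\ell(\delta)\le\kappa_\ell(\delta')+\frac{\delta-\delta'}{1-\delta'}.\tag{3}$$

**Standard tools.** We use three classical results.

- *Prékopa:* marginals of log-concave functions are log-concave.
- *Bézout:* a square polynomial system has at most as many nondegenerate solutions as the product of its degrees.
- *Carbery–Wright* [CW01]: a nonzero polynomial $p\ge0$ of degree at most $d$ satisfies $\mathbb P[p(g)\le\varepsilon\,\mathbb Ep(g)]\le Cd\,\varepsilon^{1/d}$.

## 4 Determinants and Symmetric Tensor Products

In this section we prove Theorem 2.2. The main ingredient is an explicit bound that holds in every degree.

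**Proposition 4.1.** *Let $\ell\ge2$ and $\delta n\ge2\ell^2$. If $F$ is $\delta D$-nondegenerate, then for all $\varepsilon>0$,*
$$\mathbb P\big[\|F(g)\|\le\varepsilon\sqrt{\delta D}\big]\le(70e^\ell\varepsilon)^{\delta n/\ell-\ell}.$$

### 4.1 Proof of Proposition 4.1

Put $a=n/(2\ell)$ and let $\theta$ be uniform on the unit sphere. Let $\phi=\ell!\,\|\chi(\theta)\|^2$, which is at most $1$. Lemma A.1 in the appendix shows that $\mathbb E\phi^{-a}\le(2e)^{2\ell}$.

**Lemma 4.2.** *If $n\ge2\ell$, every positive definite $N\times N$ matrix $A$ satisfies*
$$\mathbb E\big(\chi(\theta)^TA\chi(\theta)\big)^{-a}\le(\det A)^{-a/N}\,\mathbb E\|\chi(\theta)\|^{-2a}.$$

*Proof.* In polar coordinates, the left side is a fixed multiple of $\Psi(A)=\int e^{-\chi(x)^TA\chi(x)}dx$. This integral is finite by Lemma A.1.

Fix $i$ and write $\chi=(x_iu,v)$, where $u$ and $v$ do not involve $x_i$. In the corresponding block form, with $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$,
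$$\chi^TA\chi=\|x_iA_{11}^{1/2}u+A_{11}^{-1/2}A_{12}v\|^2+v^TSv.$$
For any vectors $p,q$ we have $\int e^{-\|tp+q\|^2}dt\le\int e^{-\|tp\|^2}dt$. Hence replacing $A$ by $\mathrm{diag}(A_{11},S)$ does not decrease $\Psi$, and it preserves the determinant. The new matrix commutes with the sign change induced by $x_i\mapsto-x_i$, and with every diagonal sign matrix that commuted with $A$. After doing this for $i=1,\dots,n$, we reach a diagonal matrix $\mathrm{diag}(e^{t_I})$, indexed by the $\ell$-subsets $I$ of $[n]$.

Substitute $x_i=\pm e^{y_i}$. The integrand becomes
$$2^n\exp\Big(\sum_iy_i-\sum_Ie^{\,t_I+2\sum_{i\in I}y_i}\Big),$$
which is log-concave in $(t,y)$. By Prékopa's theorem, $\Psi$ is log-concave in $t$. It is also invariant under permutations of $[n]$. Averaging $t$ over these permutations gives
$$\Psi(A)\le\Psi\big((\det A)^{1/N}\mathrm{Id}\big)=(\det A)^{-a/N}\Psi(\mathrm{Id}).\qquad∎$$

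*Proof of Proposition 4.1.* Let $\lambda=\delta n/\ell-\ell\ge\ell$. Lemma 3.2 gives $\|F\|\ge\|\Gamma\chi\|$, where $\Gamma$ has $s'\ge\delta D-\ell D'\ge\delta D/2$ orthonormal rows. Put $\beta=s'/N$, so that $2a\beta\ge s'/D'\ge\lambda$. Let $Z=\ell!\,\|\Gamma\chi(\theta)\|^2$.

Lemma 4.2 with $A=\mathrm{Id}+t^{-2}\Gamma^T\Gamma$ gives
$$\mathbb E(1+t^{-2}Z)^{-a}\le\mathbb E(\phi+t^{-2}Z)^{-a}\le(2e)^{2\ell}t^{2a\beta}.$$
By Markov's inequality, $\mathbb P[Z\le t^2\beta]\le(2e)^{2\ell}(\sqrt e\,t)^{2a\beta}$ for all $t>0$. The exponent can be lowered to $\lambda$, because the bound is trivial when $\sqrt e\,t\ge1$.

Write $g=\|g\|\theta$. Since $\ell!N\le n^\ell$, the event in the proposition implies $Z\le2\varepsilon^2\beta(n/\|g\|^2)^\ell$. Its probability is therefore at most
$$(2e)^{2\ell}(\sqrt{2e}\,\varepsilon)^\lambda\ \mathbb E(\sqrt n/\|g\|)^{\ell\lambda}.$$
By Stirling's inequality,
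$$\mathbb E(\sqrt n/\|g\|)^{n-1}=\frac{(n/2)^{(n-1)/2}\sqrt\pi}{\Gamma(n/2)}\le e^{n-1}.$$
As $\ell\lambda\le n-1$, the preceding expectation is at most $e^{\ell\lambda}$. The proposition follows from $\lambda\ge\ell$ and $4e^2\sqrt{2e}<70$. ∎

### 4.2 Straightening a subspace

Let $\mathcal S_\ell\subset(\mathbb R^n)^{\otimes\ell}$ be the space of symmetric tensors. Split $\mathbb R^n$ into $B$ equal coordinate blocks $V_1,\dots,V_B$. For $I=\{i_1<\dots<i_\ell\}\subseteq[B]$, the *cell* $C_I\subset\mathcal S_\ell$ is the symmetrization of $V_{i_1}\otimes\dots\otimes V_{i_\ell}$. The cells are mutually orthogonal and have dimension $(n/B)^\ell$. Let $E_I$ be the projection onto $C_I$, and let $E_{\mathcal H}=\sum_{I\in\mathcal H}E_I$.

**Lemma 4.3.** *For $B\ge\ell^2$ and $\zeta\in(0,1)$ there is $K=K(\ell,B,\zeta)$ such that the following holds for all large $n$ divisible by $B$. For every subspace $W\subseteq\mathcal S_\ell$ there are a matrix $A$ with singular values in $[1,K]$ and a family $\mathcal H\subseteq\binom{[B]}\ell$ such that*
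$$\frac{\ell!\,|\mathcal H|}{B^\ell}\ge\frac{\dim W}D-\zeta-\frac{2\ell^2}B\qquad\text{and}\qquad\|\Pi^\perp E_{\mathcal H}\|_F^2\le\zeta n^\ell,$$
*where $\Pi$ is the projection onto $A^{\otimes\ell}W$.*

*Proof.* For an $n\times n$ matrix $X$, define $\hat X$ on $\mathcal S_\ell$ by $e^{t\hat X}=(e^{tX})^{\otimes\ell}$. Then $\|\hat X\|\le\ell\|X\|$. Let $h$ act on $V_i$ as the scalar $(\ell+1)^i$, and put $H=\hat h$. The eigenvalues of $H$ are integers, and every cell is a full eigenspace. Write $\tau=\mathrm{tr}/D$ and $\Phi(W)=\tau(H\Pi_W)\in[0,\|H\|]$.

*Choosing $A$.* Let $\xi>0$ be small. Let $\Phi_i$ be the maximum of $\Phi(A^{\otimes\ell}W)$ over matrices $A$ with condition number at most $2^i$. Some $i\le\|H\|/\xi$ has $\Phi_{i+1}\le\Phi_i+\xi$. Take $A$ attaining $\Phi_i$, scaled to have least singular value $1$.

In the rest of the proof, $Y\approx Y'$ means that $\|Y-Y'\|_F^2/D\to0$ as $\xi\to0$, at a rate depending only on $\ell$ and $B$.

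*Approximate invariance.* Let $\|X\|\le\|h\|$ and $Y=\hat X$. Let $\Pi_t$ be the projection onto $e^{tY}A^{\otimes\ell}W$, and put $\varphi(t)=\tau(H\Pi_t)$. We have
$$\dot\Pi_t=\Pi_t^\perp Y\Pi_t+\Pi_tY^T\Pi_t^\perp,\qquad\varphi'(t)=2\tau(\Pi_tH\Pi_t^\perp Y).$$
In particular, the first three derivatives of $\varphi$ are bounded in terms of $\ell$ and $B$. For $|t|\le1/(4\|h\|)$, the matrix $e^{tX}$ has condition number at most $2$, so $\varphi(t)\le\varphi(0)+\xi$. Taylor's theorem, applied to $\varphi(t)$ and to $\varphi(t)+\varphi(-t)$, gives
$$\varphi'(0)\le O(\xi^{1/2}),\qquad\varphi''(0)\le O(\xi^{1/3}).$$

For $X=h$, the first inequality says that $\Pi^\perp H\Pi\approx0$. Thus $[H,\Pi]\approx0$. Distinct eigenvalues of $H$ differ by at least $1$, so also $[E_I,\Pi]\approx0$.

Next let $X$ map $V_i$ isometrically onto $V_{i+1}$ and vanish on the other blocks. Then $[H,Y]=\omega Y$ with $\omega\ge1$. Put $\Theta=\Pi^\perp Y\Pi$, so that $\dot\Pi_0=\Theta+\Theta^T$. From $[H,\Pi]\approx0$ we get $\dot\Pi_0H\Pi^\perp\approx\Theta^TH$ and $\Pi H\dot\Pi_0\approx H\Theta^T$. Therefore
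$$\tfrac12\varphi''(0)=\tau(\dot\Pi_0H\Pi^\perp Y)-\tau(\Pi H\dot\Pi_0Y)=\tau(\Theta^T[H,Y])+o(1)=\omega\,\tau(\Theta^T\Theta)+o(1).$$
It follows that $\Pi^\perp\hat X\Pi\approx0$, uniformly over all such $X$.

*Nearly full cells.* The property $\Pi^\perp Y\Pi\approx0$ passes to a product of boundedly many bounded operators, as one sees by inserting $\Pi+\Pi^\perp$ between the factors. Fix $I=\{i_1<\dots<i_\ell\}\subseteq[B-1]$, and choose independent Haar-distributed isometries $X_r:V_{i_r}\to V_{i_r+1}$. Then $R=\hat X_1\cdots\hat X_\ell E_I$ satisfies $\Pi^\perp R\Pi\approx0$.

The operator $R$ maps $C_I$ onto $C_{I+1}$ as $X_1\otimes\dots\otimes X_\ell$, where $I+1=\{i+1:i\in I\}$. Put $p_I=\mathrm{tr}(\Pi E_I)/\dim C_I$. Averaging over the isometries gives $\mathbb E[R\Pi R^T]=p_IE_{I+1}$, and hence
$$\mathbb E\|\Pi^\perp R\Pi\|_F^2=p_I(1-p_{I+1})(n/B)^\ell.$$
As $D\le n^\ell$, we can fix $\xi=\xi(\ell,B,\zeta)$ so that $p_I(1-p_{I+1})\le\zeta^2$ for all such $I$.

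Let $\mathcal H=\{I:p_I\ge1-\zeta\}$. The bound on $\|\Pi^\perp E_{\mathcal H}\|_F$ is immediate. If $I\subseteq[B-1]$ and $p_I>\zeta$, then $I+1\in\mathcal H$. So
$$\sum_{I\subseteq[B-1]}p_I\le|\mathcal H|+\zeta B^\ell/\ell!.$$
These cells have total dimension at least $(1-\ell^2/B)n^\ell/\ell!$, which is at least $(1-2\ell^2/B)D$ for large $n$. Consequently
$$\dim W=\mathrm{tr}\,\Pi\le(|\mathcal H|+\zeta B^\ell/\ell!)(n/B)^\ell+2\ell^2D/B.$$
Divide by $D$ and use $D\ge n^\ell/\ell!$. ∎

### 4.3 Proof of Theorem 2.2

Write $\kappa=\kappa_\ell(\delta)$ and $\gamma=\eta/10$. If $\delta\le\gamma$ or $\delta\ge1-\gamma$, then (2) gives $\delta/\ell\ge(1-\gamma)\kappa$, and Proposition 4.1 proves the theorem.

Assume now that $\gamma<\delta<1-\gamma$, so $\kappa\ge\gamma/\ell$. Put $\delta'=\delta-\gamma^3/\ell$. By (3), $\kappa_\ell(\delta')\ge(1-\gamma)\kappa$. We choose $B$ large, then a degree $d$ large, then $\zeta$ small, and finally $n_0$. All of these, and the constants $C$ below, depend only on $\ell$ and $\eta$.

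*Reduction to a subspace.* Conditioning on fewer than $B$ coordinates deletes at most $BD'=o(D)$ columns of $U$ and changes $n$ by a factor $1-o(1)$. So we may assume that $B$ divides $n$. Squarefree monomials correspond to orthogonal symmetric tensors of norm $1/\sqrt{\ell!}$. Hence Lemma 3.2 gives a subspace $W\subseteq\mathcal S_\ell$ with
$$\dim W\ge(\delta-o(1))D,\qquad\|F(x)\|\ge\|\Pi_Wx^{\otimes\ell}\|/\sqrt{\ell!}.$$
Take $A,\Pi,\mathcal H$ from Lemma 4.3. For large $B$ and small $\zeta$ we have $\ell!|\mathcal H|/B^\ell\ge\delta'$.

*A fractional matching.* Suppose $w:[B]\to[0,\infty)$ has $\sum_{i\in I}w(i)\ge1$ for every $I\in\mathcal H$. Its value at a uniformly random point is admissible in the definition of $\kappa_\ell(\delta')$, so $\sum_iw(i)\ge(1-\gamma)\kappa B$. By linear programming duality there are weights $y_I\ge0$, for $I\in\mathcal H$, with
$$\sum_{I\ni i}y_I\le1\ \text{ for all }i,\qquad\sum_Iy_I\ge(1-\gamma)\kappa B.$$

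Call a monomial of degree $d$ *balanced* if it has degree at least $(1-\gamma)d/B$ in every block. As $n\to\infty$, the block degrees of a uniformly random monomial converge to the uniform multinomial distribution. So for large $d$ and $n$, at least $(1-\gamma)D_d$ of the $D_d=\dim\mathcal S_d$ monomials are balanced.

From the $d$ factors of a balanced monomial we can form disjoint groups of size $\ell$, with $\lfloor(1-\gamma)y_Id/B\rfloor$ groups of block type $I$ for each $I\in\mathcal H$. For large $d$, the number of groups is at least
$$(1-\gamma)^2\kappa d-B^\ell\ \ge\ j:=\lceil(1-3\gamma)\kappa d\rceil.$$

*Lifting to degree $d$.* Extend $\Pi$ and $E_{\mathcal H}$ by zero to $(\mathbb R^n)^{\otimes\ell}$. Consider the operators
$$L=\Pi^{\otimes j}\otimes\mathrm{Id}^{\otimes(d-j\ell)},\qquad L_0=E_{\mathcal H}^{\otimes j}\otimes\mathrm{Id}^{\otimes(d-j\ell)},$$
both restricted to $\mathcal S_d$. The operator $L_0$ keeps exactly those entries of a symmetric tensor whose first $j$ groups of $\ell$ indices have block types in $\mathcal H$. It therefore maps the orthonormal monomial basis to vectors with disjoint supports. A basis tensor has at most $d!$ nonzero entries, all equal, and for a balanced monomial at least one of them survives. So $L_0$ has at least $(1-\gamma)D_d$ singular values that are at least $1/\sqrt{d!}$.

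Telescoping over the $j$ factors gives
$$\|L_0-(E_{\mathcal H}^{\otimes j}\otimes\mathrm{Id})L\|_F^2\le j^2\zeta n^d\le d^2\,d!\,\zeta D_d.$$
For small $\zeta$, this difference has at most $\gamma D_d$ singular values above $1/(2\sqrt{d!})$. By Weyl's inequality, $\sigma_{(1-2\gamma)D_d}(L)\ge1/(2\sqrt{d!})$.

The coefficient matrix of $x\mapsto Lx^{\otimes d}$ is $L$ times a diagonal matrix with entries at least $1$. So Proposition 4.1, applied in degree $d$, gives
$$\mathbb P\big[\|\Pi g^{\otimes\ell}\|^j\,\|g\|^{d-j\ell}\le t\,n^{d/2}\big]\le(Ct)^{(1-3\gamma)n/d}\qquad(t>0).$$
When $\varepsilon$ is below a suitable constant, $\mathbb P[\|g\|>\varepsilon^{-\gamma j/d}\sqrt n]\le\varepsilon^n$. Taking $t=\varepsilon^{(1-\gamma)j}$, we obtain
$$\mathbb P\big[\|\Pi g^{\otimes\ell}\|\le\varepsilon n^{\ell/2}\big]\le C^n\varepsilon^{(1-7\gamma)\kappa n}.\tag{4}$$

*Undoing the change of variables.* The singular values of $A$ are at least $1$, so $\|\Pi y^{\otimes\ell}\|\le\|\Pi_W(A^Ty)^{\otimes\ell}\|$ for all $y$. The density of $A^{-T}g$ is at most $K^n$ times that of $g$. Hence (4) holds for $\Pi_W$, with $KC$ in place of $C$. Since $\kappa\ge\gamma/\ell$, the factor $(KC)^n$ is absorbed by rescaling $\varepsilon$ by a constant. The theorem follows because $\sqrt{\delta D}\le n^{\ell/2}$. ∎

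## 5 Least Singular Value Bounds for Arbitrary Polynomials

Put $s=\delta D$. We may assume $\sigma_{k+s}(U)>0$. After dividing $M_f$ by $(\rho/\sqrt n)^\ell\sigma_{k+s}(U)$, we obtain
$$M=[F_1(g_1),\dots,F_k(g_k)],$$
where the $g_j$ are independent Gaussian vectors and every $F_j$ is $(k+s)$-nondegenerate. We use nothing else about the $F_j$, so the result also holds when different columns use different maps. Throughout, $\delta\ge n^{-1+\eta}$ and $n$ is large in terms of $\ell$ and $\eta$. Note that $k\le n^\ell$.

For nonempty $S\subseteq[k]$, let $P_S$ project onto the orthogonal complement of the columns outside $S$. Define
$$\sigma(S)=\sigma_{|S|}(P_SM_S),\qquad\mu_q=\min_{1\le|S|\le q}\sigma(S).$$
Thus $\sigma([k])=\sigma_k(M)$, and $\mu_1$ is the leave-one-out distance. If $T\subseteq S$, then $P_TP_S=P_T$, so
$$\|P_SM_S\alpha\|\ge\sigma(T)\,\|\alpha_T\|.\tag{5}$$
In particular, if $S_1,\dots,S_p$ partition $S$, then
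$$\sigma(S)\ge p^{-1/2}\min_i\sigma(S_i).\tag{6}$$
By Lemma 3.2 and Proposition 4.1, $\mu_1>0$ almost surely. So every $P_SM_S$ has full column rank.

Applying (6) to singletons gives the usual bound $\sigma_k(M)\ge\mu_1/\sqrt k$. The main result of this section removes that loss.

**Theorem 5.1.** *There is $c=c(\ell,\eta)>0$ such that for every $u\ge1$, with probability at least $1-e^{-u\delta n}$,*
$$\sigma_k(M)\ge\frac cu\sqrt{\frac s{k+s}}\ \min\{\mu_1,\sqrt s\}.$$

### 5.1 Comparing a polynomial matrix with its Jacobians

**Proposition 5.2.** *Let $X(g)$ be a matrix with $p$ columns whose entries are polynomials of degree at most $\ell$ in a Gaussian vector $g\in\mathbb R^\nu$. Here $\ell\ge1$. Let $J_\alpha$ be the Jacobian of $g\mapsto X(g)\alpha$. For every integer $t\ge p$ and every $\varepsilon>0$,*
$$\mathbb P\big[\mathrm{rank}\,X=p,\text{ and }\|X\alpha\|\le\varepsilon\,\mathrm{tail}_{4t}(J_\alpha)\text{ for some }\alpha\ne0\big]\le\big(30(\ell+1)^2\varepsilon\big)^t.$$

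*Proof.* Put $r=p+t\le2t$. Take independent Gaussian matrices $R$, with $r$ rows, and $Z\in\mathbb R^{\nu\times(t+1)}$. Define
$$\Phi:\mathbb R^p\times\mathbb S^t\to\mathbb R^r,\qquad\Phi(\alpha,\omega)=R\,X(Z\omega)\,\alpha.$$
By Bézout's theorem, each point has at most $2(\ell+1)^r$ nondegenerate preimages. The area formula gives
$$\int e^{-\|\Phi\|^2/2}\,|\det d\Phi|\le2(\ell+1)^r(2\pi)^{r/2}.\tag{7}$$

Fix $(\alpha,\omega)$. In orthonormal coordinates $d\Phi=RY$, with $Y=[X(g),\,J_\alpha(g)Z']$. Here $g=Z\omega$ and $Z'\in\mathbb R^{\nu\times t}$ are independent Gaussians.

If $Y$ has full column rank, choose an orthonormal basis of its range that begins in the direction of $X\alpha$. Gram–Schmidt then gives $|\det RY|=\mathrm{vol}(Y)\,\xi_r\cdots\xi_1$ and $\|RX\alpha\|=\xi_r\|X\alpha\|$, where the $\xi_i$ are independent chi variables with $i$ degrees of freedom. Hence
$$\mathbb E_R\big[e^{-\|\Phi\|^2/2}|\det d\Phi|\big]=\frac{2(2\pi)^{r/2}}{|\mathbb S^r|}\cdot\frac{\mathrm{vol}(Y)}{(1+\|X\alpha\|^2)^{(r+1)/2}}.$$
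If $Y$ is rank deficient, both sides vanish.

For a Gaussian vector $z$ and any matrix $G$, Jensen's inequality in the singular basis gives $\mathbb E\|Gz\|\ge\sqrt{2/\pi}\,\|G\|_F$. Exposing the columns of $Z'$ one at a time, we get
$$\mathbb E_{Z'}\mathrm{vol}(Y)\ge\mathrm{vol}(X)\big(\sqrt{2/\pi}\ \mathrm{tail}_r(J_\alpha)\big)^t.$$
Taking expectations in (7) therefore yields
$$\mathbb E_g\int_{\mathbb R^p}\frac{\mathrm{vol}(X)\big(\sqrt{2/\pi}\ \mathrm{tail}_r(J_\alpha)\big)^t}{(1+\|X\alpha\|^2)^{(r+1)/2}}\,d\alpha\le(\ell+1)^r\frac{|\mathbb S^r|}{|\mathbb S^t|}\le(\ell+1)^r|\mathbb B^p|.\tag{8}$$
Here $\mathbb B^p$ is the unit ball, and we used $|\mathbb S^r|=|\mathbb S^t|\int_{\mathbb B^p}(1-\|x\|^2)^{(t-1)/2}dx$.

On the event in the statement, scale its witness $\alpha_0$ so that $\|X\alpha_0\|=1$. The map $\alpha\mapsto J_\alpha$ is linear, so every $\beta$ satisfies
$$\mathrm{tail}_r(J_{\alpha_0+\beta})+\mathrm{tail}_r(J_{\alpha_0-\beta})\ge2\,\mathrm{tail}_{2r}(J_{\alpha_0})\ge2/\varepsilon.$$
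Thus $\mathrm{tail}_r(J_\alpha)\ge1/\varepsilon$ on at least half of the ellipsoid $\{\alpha:\|X(\alpha-\alpha_0)\|\le1\}$. This ellipsoid has volume $|\mathbb B^p|/\mathrm{vol}(X)$, and $\|X\alpha\|\le2$ on it. The factor $\mathrm{vol}(X)$ cancels, and (8) bounds the probability of the event by
$$2\cdot5^{(r+1)/2}(\ell+1)^r\big(\sqrt{\pi/2}\,\varepsilon\big)^t\le\big(30(\ell+1)^2\varepsilon\big)^t.\qquad∎$$

### 5.2 Lower bounds for the Jacobians

Put $\Lambda=s/D'=\delta n/\ell$, and write $\nabla F$ for the Jacobian of $F$.

**Lemma 5.3.** *There is $c_1=c_1(\ell)\in(0,1)$ such that the following holds with $b=\lfloor c_1\Lambda\rfloor$. If $F$ is $(s/2)$-nondegenerate, and $g\in\mathbb R^n$ and $Z\in\mathbb R^{n\times b}$ are independent Gaussians, then*
$$\mathbb P\big[\sigma_b(\nabla F(g)Z)\le c_1\sqrt s\big]\le3e^{-b}.$$

*Proof.* By Lemma 3.2 we may assume that $F=\Gamma\chi$, where $\Gamma$ has at least $s/4$ orthonormal rows. Let $G=\nabla F(g)$.

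The map $(x,z)\mapsto\nabla F(x)z$ has degree $\ell$ in $2n$ variables. Its coefficient matrix contains $\ell$ copies of each column of $\Gamma$, so the map is $(s/4)$-nondegenerate. Proposition 4.1 applies to it with an exponent of at least $\Lambda/2^{\ell+2}$. For a Gaussian $z$, we have $\|Gz\|\le2\|G\|_F$ with conditional probability at least $3/4$. It follows that $\|G\|_F\ge c_\ell\sqrt s$ outside an event of probability $e^{-\Lambda}$.

Outside an event of probability $e^{-n}$ we also have $\|g\|\le3\sqrt n$, and then
$$\|G\|^2\le\ell^2\|g\|^{2\ell-2}\le C_\ell D'=C_\ell\,s/\Lambda.$$
For small $c_1$, these two bounds give
$$\mathrm{tail}_{4b}(G)^2\ge\|G\|_F^2-4b\|G\|^2\ge c_\ell^2s/2.$$

Fix such a $g$ and apply Proposition 5.2 to $X(Z)=GZ$, with degree $1$, $p=t=b$ and $\varepsilon=1/(120e)$. This matrix has full column rank almost surely, and $J_\alpha J_\alpha^T=\|\alpha\|^2GG^T$. So $\sigma_b(GZ)>c_\ell\sqrt{s/2}/(120e)$ except with probability $e^{-b}$. Decreasing $c_1$ if necessary completes the proof. ∎

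Let $G_j=\nabla F_j(g_j)$, and let $G_T=[G_j]_{j\in T}$ be the horizontal concatenation. Call a positive integer $q$ *admissible* if $32$ divides $q$ and $qb\le s/2$.

**Lemma 5.4.** *If $q$ is admissible and $T\subseteq[k]$ has size $q$, then*
$$\mathbb P\big[\mathrm{tail}_{qb/8}(P_TG_T)^2\le c_1^2sq/32\big]\le e^{-qb/8}.$$

*Proof.* Condition on the $g_j$ with $j\notin T$. For $j\in T$ let $Y_j=P_TG_jZ_j$, with independent Gaussian matrices $Z_j\in\mathbb R^{n\times b}$. For $A\subseteq T$, let $Q_A$ project away from the columns of all $Y_i$ with $i\in A$. Say that $j\in T\setminus A$ is *free from $A$* if $\sigma_b(Q_AY_j)>c_1\sqrt s$.

Given $(g_i,Z_i)_{i\in A}$, each map $Q_AP_TF_j$ is $(s/2)$-nondegenerate. By Lemma 5.3, the indices outside $A$ then fail to be free independently, each with probability at most $3e^{-b}$. So the following holds outside an event of probability $4^q(3e^{-b})^{q/4}$: for every $A$ of size $q/2$, at least half of $T\setminus A$ is free from $A$.

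Assume this property, and choose $A$ and $j\in T\setminus A$ uniformly at random. Then $A\cup\{j\}$ is a uniform set of size $q/2+1$, and $j$ is uniform within it. So some set $A'$ has a subset $T'$ of size $q/4$ such that each $j\in T'$ is free from $A'\setminus\{j\}$.

Stack the matrices $(Q_{A'\setminus\{j\}}Y_j)^+Q_{A'\setminus\{j\}}$, for $j\in T'$, into a matrix $X$. With $p=qb/4$, we have $XY_{T'}=\mathrm{Id}_p$ and $\|X\|_F^2\le p/(c_1^2s)$. Every projection $\Pi$ of rank at least $p/2$ satisfies
$$p/2\le\mathrm{tr}(XY_{T'}\Pi)\le\|X\|_F\,\|Y_{T'}\Pi\|_F.$$
Therefore
$$\mathrm{tail}_{qb/8}(Y_T)^2\ge\mathrm{tail}_{p/2}(Y_{T'})^2\ge c_1^2sqb/16.\tag{9}$$

On the other hand, $Y_T=P_TG_T\,\mathrm{diag}(Z_j)$, so
$$\mathbb E_Z\,\mathrm{tail}_{qb/8}(Y_T)^2\le b\ \mathrm{tail}_{qb/8}(P_TG_T)^2.$$
On the event in the lemma, Markov's inequality shows that (9) fails with conditional probability at least $1/2$. That event thus has probability at most $2\cdot4^q(3e^{-b})^{q/4}\le e^{-qb/8}$. ∎

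### 5.3 Proofs of Theorem 5.1 and Theorem 2.1

The next lemma passes from sets of size $q$ to polynomially larger sets, at the cost of a factor $2$.

**Lemma 5.5.** *There is $c_2=c_2(\ell)\in(0,1)$ with the following property. Let $q$ be admissible and put $t=qb/32$. Let $\mathcal F$ be a fixed family of at most $e^{t/2}$ nonempty subsets of $[k]$, each of size at most $t$. With probability at least $1-2e^{-t/2}$, every $S\in\mathcal F$ satisfies*
$$\sigma(S)\ge\min\{\mu_q/2,\ c_2\sqrt s\}.$$

*Proof.* Apply Lemma 5.4 to all sets $T$ of size $q$. For each $S\in\mathcal F$, condition on the columns outside $S$ and apply Proposition 5.2 to $P_SM_S$, with $\varepsilon_0=1/(30e(\ell+1)^2)$. Since $b\ge32\ln k$, the total failure probability is at most $k^qe^{-4t}+e^{-t/2}\le2e^{-t/2}$. Assume that no failure occurs.

Suppose $S\in\mathcal F$ has $\sigma(S)<\mu_q/2$, and let $\alpha$ be a unit vector attaining $\sigma(S)$. By (5), the $q$ largest coordinates of $\alpha$ in absolute value have norm at most $1/2$. So the remaining coordinates carry squared mass at least $3/4$, and each has square at most $1/(4q)$.

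Normalizing their squares gives a probability vector $w$ on $S$ with $w_j\le1/q$ and $\alpha_j^2\ge\frac34w_j$. Such a vector is a convex combination of uniform distributions on $q$-subsets of $S$.

The Jacobian in Proposition 5.2 is $J_\alpha=P_S[\alpha_jG_j]_{j\in S}$. For every projection $P$ with kernel of dimension at most $4t$,
$$\|PJ_\alpha\|_F^2\ge\frac3{4q}\min_T\|PP_SG_T\|_F^2\ge\frac3{4q}\min_T\mathrm{tail}_{4t}(P_TG_T)^2\ge\frac{c_1^2s}{64}.$$
The minima are over $q$-subsets $T\subseteq S$, and the middle step uses $P_T=P_TP_S$. Hence $\sigma(S)>\varepsilon_0\,\mathrm{tail}_{4t}(J_\alpha)\ge\varepsilon_0c_1\sqrt s/8$. ∎

*Proof of Theorem 5.1.* The largest admissible integer is $q_*=32\lfloor s/(64b)\rfloor$. It satisfies $q_*\ge s/(4b)\ge D'/4$. Put $q_0=32\lceil8\ell u/c_1\rceil$.

If $q_0>q_*$, then $k\le D\le(D')^2\le16q_0^2$. In this case $\sigma_k(M)\ge\mu_1/\sqrt k$ already proves the theorem.

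Otherwise define $q_{i+1}=\min\{q_*,\lfloor n^{\eta/2}\rfloor q_i\}$. This sequence reaches $q_*$ after $L=O(\ell/\eta)$ steps. Since $b=\Omega_\ell(n^\eta)$, we have
$$q_{i+1}\le q_ib/32,\qquad k^{q_{i+1}}\le e^{q_ib/64}.$$
So Lemma 5.5 applies, with $q=q_i$, to the family of all nonempty sets of size at most $q_{i+1}$. It gives $\mu_{q_{i+1}}\ge\min\{\mu_{q_i}/2,\,c_2\sqrt s\}$.

Let $t_*=q_*b/32\ge s/128$. Fix a partition of $[k]$ into $\lceil k/t_*\rceil\le128(k+s)/s$ sets of size at most $t_*$. There are at most $k\le e^{t_*/2}$ parts, so Lemma 5.5 applies to them with $q=q_*$. Using (6) for this partition, and again for the bound $\mu_{q_0}\ge\mu_1/\sqrt{q_0}$, we obtain
$$\sigma_k(M)\ge2^{-L-1}\sqrt{\frac s{128(k+s)}}\ \min\Big\{\frac{\mu_1}{\sqrt{q_0}},\ c_2\sqrt s\Big\}.$$
The total failure probability is at most $2(L+1)e^{-q_0b/64}\le2(L+1)e^{-2u\delta n}\le e^{-u\delta n}$. ∎

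*Proof of Theorem 2.1.* Write $\kappa=\kappa_\ell(\delta)$ and let $u\ge1$. Given the other columns, $P_{\{j\}}F_j$ is $s$-nondegenerate. Theorem 2.2, with $\eta/3$ in place of $\eta$, gives
$$\mathbb P[\mu_1\le ce^{-u}\sqrt s]\le k\,e^{-(1-\eta/3)u\kappa n}.$$
By (2), $n^\eta/\ell\le\kappa n\le\delta n$. Combining this with Theorem 5.1,
$$\mathbb P\Big[\sigma_k(M)<c'\,\frac{e^{-u}}u\cdot\frac s{\sqrt{k+s}}\Big]\le(k+1)e^{-(1-\eta/3)u\kappa n}\le e^{-(1-\eta/2)u\kappa n}.$$
Choose $u=1+(1-\eta/2)\ln(1/\varepsilon)$. Then $e^{-u}/u\ge c_\eta\varepsilon$, and the right side is at most $\varepsilon^{(1-\eta)\kappa n}$. To undo the normalization of $M$, note that
$$n^{-\ell/2}\frac s{\sqrt{k+s}}\ge\frac1{\sqrt{\ell!}}\cdot\frac\delta{\sqrt{\delta+k/D}}.\qquad∎$$

### 5.4 Tight examples for Theorems 2.1 and 2.2

**Proposition 5.6.** *In each case below there is a map $f$ with $\sigma_{k+\delta D}(U)=1$ for which the conclusion holds at $a_1=\dots=a_k=0$.*

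1. *Let $s=\delta D$ be a positive integer with $k+s\le\binom n\ell$. Then with probability at least $1/2$,*
$$\sigma_k(M_f)\le C_\ell\,\rho^\ell\,\delta/\sqrt{\delta+k/D}.$$
2. *Fix $\delta\in(0,1)$ and $\kappa'>\kappa_\ell(\delta)$. Let $k=o(D)$ and let $n$ be large. Then for all $\varepsilon\in(0,1)$,*
$$\mathbb P[\sigma_k(M_f)\le\varepsilon\rho^\ell]\ge2^{-n}\varepsilon^{\kappa'n}.$$

Since $\binom n\ell=(1-o(1))D$, the first part shows that the scale in Theorem 2.1 is optimal. Letting $\varepsilon\to0$ in the second part shows that no rate larger than $\kappa_\ell(\delta)$ is possible in either theorem, even if $c$ may depend on $n$.

*Proof.* In both parts $f$ lists distinct squarefree monomials, and $M=(\sqrt n/\rho)^\ell M_f$.

(1) Take any $k+s$ such monomials. The columns of $M$ are independent and isotropic, and they are linearly independent almost surely. If $k\le s$, bound $\sigma_k(M)$ by the norm of one column and use Markov's inequality.

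If $k>s$, write $M=[M',x]$. The test vector $(-M'^+x,1)$ shows that
$$\sigma_k(M)\le\frac{\mathrm{dist}(x,\mathrm{span}\,M')}{\|M'^+x\|}.$$
The square of the numerator has mean $s+1$. Let $d_i$ be the distance from the $i$th column of $M'$ to the span of its other columns. Then $\mathbb Ed_i^2=s+2$, and
$$\|M'^+\|_F^2=\sum_id_i^{-2}\ge(k-1)^2\Big/\sum_id_i^2.$$
By Markov's inequality, with probability at least $0.8$ the numerator is $O(\sqrt s)$ and $\|M'^+\|_F=\Omega(\sqrt{k/s})$. By Carbery–Wright, $\|M'^+x\|\ge c_\ell\|M'^+\|_F$ with probability at least $0.9$. So $\sigma_k(M)=O_\ell(s/\sqrt k)$ with probability at least $0.7$.

(2) By (3), there is a distribution on $[0,\infty)$ with mean less than $\kappa'$ for which $\mathbb P[w_1+\dots+w_\ell\ge1]>\delta$. Sample $w_1,\dots,w_n$ from it. By the laws of large numbers for sums and for U-statistics, when $n$ is large some outcome has both of the following properties:

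- $\sum_iw_i\le\kappa'n$;
- at least $k+\delta D$ sets $I$ of size $\ell$ have $\sum_{i\in I}w_i\ge1$.

Let $f$ list the monomials of these sets. With probability at least $2^{-n}\varepsilon^{\kappa'n}$, the Gaussian vector of the first column satisfies $|g_i|\le\varepsilon^{w_i}$ for all $i$. The first column of $M_f$ then has norm at most $\varepsilon\sqrt D\,(\rho/\sqrt n)^\ell\le\varepsilon\rho^\ell$. ∎

## Appendix A: A Negative Moment on the Sphere

**Lemma A.1.** *If $n\ge2\ell$ and $a=n/(2\ell)$, then $\mathbb E\big(\ell!\,\|\chi(\theta)\|^2\big)^{-a}\le(2e)^{2\ell}$.*

*Proof.* The vector $y=(\theta_i^2)$ has the Dirichlet distribution with all parameters $1/2$. The quantity $\phi_\ell(y)=\ell!\|\chi(\theta)\|^2$ is the probability that $\ell$ independent samples from $y$ are distinct. So
$$\phi_\ell(y)=\sum_iy_i(1-y_i)^{\ell-1}\phi_{\ell-1}(y^{(i)}),$$
where $y^{(i)}$ is $y$ with its $i$th coordinate removed, renormalized to sum to $1$. By Jensen's inequality,
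$$\phi_\ell(y)^{-a}\le\sum_iy_i(1-y_i)^{-(\ell-1)a}\phi_{\ell-1}(y^{(i)})^{-a}.$$
The vector $y^{(i)}$ is again Dirichlet and is independent of $y_i$. Taking expectations and iterating down to $\phi_1=1$ gives
$$\mathbb E\phi_\ell^{-a}\le\prod_{i=1}^{\ell-1}\mathbb E\beta_i^{-(\ell-i)a},\qquad\beta_i\sim\mathrm{Beta}\big(\tfrac{n-i}2,\tfrac32\big).$$
Put $v=(n-i)/2$ and $u=(\ell-i)a$, so that $v-u=i(n-\ell)/(2\ell)>0$. The variable $\beta_i$ stochastically dominates $\mathrm{Beta}(v,2)$. Hence
$$\mathbb E\beta_i^{-u}\le\frac{v(v+1)}{(v-u)(v-u+1)}\le\Big(\frac{2\ell}i\Big)^2.$$
The product of these bounds is $\big(2^{\ell-1}\ell^\ell/\ell!\big)^2\le(2e)^{2\ell}$. ∎
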